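\documentclass[british]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{babel}

\newcommand{\setX}{\mathcal{X}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\lo}{\underline{a}}
\newcommand{\hi}{\bar{a}}

\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Optimal Convergence Rates for Time-Varying Simulated Annealing at Every Degree of Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the best almost sure convergence rate of simulated annealing on $[0,1]^d$ with a prescribed sequence of symmetric unimodal kernels, when the first $R$ digits in base $b$ of the input are derandomized as in \citet{GB18}. The number of correct digits of a non-degenerate maximizer after $n$ iterations has optimal order $n\log\log n/\log n$ if $b^R=1$, $n(\log\log n)^2/\log n$ if $b^R=2$, and $n$ if $b^R\geq 3$. Geometric convergence is therefore possible if and only if $b^R\geq 3$. In that case one explicit sequence of kernels attains it, globally and in every dimension. Otherwise it is impossible for every objective function and cooling schedule, even if the kernels are adapted using $o(n)$ bits of feedback.

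\textit{Keywords:} Convergence rates; Global optimization; Quasi-Monte Carlo; Simulated annealing
\end{abstract}

\section{Introduction}

Simulated annealing (SA) searches for the maximizer $x^*$ of a function $\varphi$ by drawing, at iteration $n$, a candidate from a Markov kernel $K_n$ and submitting it to a Metropolis test at temperature $T_n$. The consistency of the resulting sequence $(X^n)_{n\geq 1}$ is well understood, both for a fixed kernel \citep{Belisle} and for kernels whose scale follows a prescribed schedule \citep{Yang,GB18}.

\citet{GB17,GB18} enlarged this class of algorithms by taking as input a $(t,s)_R$-sequence in base $b$. The first $R$ digits of each coordinate then come from a quasi-Monte Carlo (QMC) sequence and the others are random, so that $R=0$ is Monte Carlo SA and $R=\infty$ is deterministic. They prove consistency for $R<\infty$, and for $R=\infty$ in dimension one. Varying the kernel and derandomizing the input are both meant to make SA faster, but consistency results cannot tell whether they do.

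In this work we find how fast these algorithms can converge, for every $R$. For symmetric unimodal kernels and a non-degenerate maximum, the best achievable almost sure order is
\begin{equation}\label{eq:main}
-\log\|X^n-x^*\|\asymp
\begin{cases}
n\log\log n/\log n & \text{if } b^R=1,\\
n(\log\log n)^2/\log n & \text{if } b^R=2,\\
n & \text{if } b^R\geq 3.
\end{cases}
\end{equation}
Thus no choice of tuning sequences makes Monte Carlo SA converge geometrically. In base two, one derandomized digit is not enough and two are. The first two speed limits hold for every $\varphi$ and $(T_n)_{n\geq1}$, and for $R=0$ the limit superior has the sharp constant $\log 2$ in every dimension. The third holds for almost every $x^*$, and for almost every $x^*$ a fixed kernel cannot converge geometrically, whatever $R$. Time variation and derandomization are therefore both needed. We also show that, when $b^R\leq 2$, an adaptive algorithm needs a linear number of bits of feedback to do what derandomization does with none.

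The closest earlier results count the iterations that Monte Carlo search needs to reach accuracy $e^{-L}$. For monotone random search, there are upper bounds of order $L^2$ with a fixed kernel and $L\log L$ with a time-varying one \citep{NT,ZZ}; see \citet{Tik10} for SA. \citet{Tik11} proves a lower bound of order $L$ for symmetric search. By \eqref{eq:main}, the true order for the kernels considered here is $L\log L/\log\log L$. For a fixed step distribution on the integers, \citet{DRWW} show that $L^2$ is optimal, and we borrow their idea that a step distribution must divide its mass among the scales. With feedback at every iteration, geometric convergence is known for evolution strategies \citep[see e.g.][]{Morinaga}. \citet{AJT} obtain it globally for an evolution strategy that combines low-dispersion mutations with its own step-size rule. That work is the closest precursor of the last line of \eqref{eq:main}, which we prove for a single Metropolis chain with prescribed kernels and an arbitrary $(t,s)_R$-sequence. Our construction also uses the familiar ideas of polling enough directions \citep{Torczon} and of halving the scale at fixed times \citep{Golovin}. We know of no earlier proof that derandomization changes the best achievable order of convergence of SA.

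Section \ref{sec:setting} describes the algorithms. Section \ref{sec:main} states the main results, and Section \ref{sec:examples} applies them to two classical families of kernels. Section \ref{sec:proofs} contains the proofs.

\section{Setting\label{sec:setting}}

\subsection{Notation and conventions}

Let $\setX=[0,1]^d$, let $\|\cdot\|$ be the supremum norm, and let $B_\delta(x)=\{y\in\setX:\|y-x\|\leq\delta\}$. We write $i:j$ for $\{i,\dots,j\}$ and $x_{i:j}$ for $(x_i,\dots,x_j)$. The function $\varphi:\setX\to\mathbb{R}$ is Borel measurable, with supremum $\varphi^*$. For a Markov kernel $K$ on $\setX$, $F_K^{-1}(x,\cdot)$ is the inverse Rosenblatt transformation of $K(x,\dd y)$: its $i$-th component is the quantile function of $y_i$ given $y_{1:i-1}$. Logarithms are natural unless a base is shown.

\subsection{Simulated annealing algorithms}

Given a starting point $X^0=x^0\in\setX$, kernels $(K_n)_{n\geq1}$, positive temperatures $(T_n)_{n\geq1}$ and an input sequence $(U^n)$ in $[0,1)^{d+1}$, SA computes, for $n\geq 1$,
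\begin{equation}\label{eq:SA}
Y^n=F_{K_n}^{-1}(X^{n-1},U^n_{1:d}),\qquad
X^n=\begin{cases}
Y^n&\text{if } U^n_{d+1}\leq e^{(\varphi(Y^n)-\varphi(X^{n-1}))/T_n},\\
X^{n-1}&\text{otherwise.}
\end{cases}
\end{equation}
The kernels and temperatures are fixed in advance unless stated otherwise. We set $\F_n=\sigma(U^1,\dots,U^n)$ and measure the accuracy with respect to a point $x^*$ by
$$
L_n=-\log\|X^n-x^*\|,\qquad \bar L_n=\max_{0\leq k\leq n}L_k .
$$

\subsection{Derandomized input sequences}

Fix integers $b\geq2$ and $t\geq0$. A $b$-ary box is a product of intervals $[ab^{-r},(a+1)b^{-r})\subseteq[0,1)$, with integers $a,r\geq 0$ that may depend on the coordinate. A \emph{block} of length $W$ is a set of indices $aW:((a+1)W-1)$, with $a\geq0$ an integer. A sequence $(u^n)_{n\geq0}$ in $[0,1)^s$ is a $(t,s)$-sequence in base $b$ if, for all $m\geq t$, every block of length $b^m$ puts exactly $b^t$ points in every $b$-ary box of volume $b^{t-m}$. The Sobol' and Faure sequences are examples \citep{DP}.

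\begin{definition}[\citealp{GB17}]
Let $(u^n)_{n\geq 0}$ be a $(t,s)$-sequence in base $b$ and $R\in\{0,1,\dots,\infty\}$. The associated $(t,s)_R$-sequence is $U^n=u^n$ if $R=\infty$, and otherwise
$$
U^n_i=b^{-R}\big(\lfloor b^Ru^n_i\rfloor+\omega^n_i\big),\qquad i\in1:s,
$$
where the $\omega_i^n$ are i.i.d.\ uniform on $[0,1)$.
\end{definition}

From now on the input is a $(t,d+1)_R$-sequence, and we write $\beta=b^R$. We use two immediate consequences of the definition.
\begin{enumerate}
\item[$(P_1)$] If $R<\infty$, the $U^n_i$ are independent and have densities bounded by $\beta$.
\item[$(P_2)$] Let $0\leq r\leq R$ be an integer. For each $b$-ary cube of side $b^{-r}$ in $[0,1)^d$, every block of length $b^{t+dr}$ contains an index $n$ with $U^n_{1:d}$ in that cube. For each $i$ and each $b$-ary interval of length $b^{-r}$, every block of length $b^{t+r}$ contains exactly $b^t$ indices $n$ with $U^n_i$ in that interval. These indices are not random.
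\end{enumerate}

\section{Optimal rates of time-varying SA algorithms\label{sec:main}}

After listing the assumptions, we treat the case $\beta\leq2$ in Section \ref{sub:slow} and the case $\beta\geq3$ in Section \ref{sub:fast}.

\subsection{Assumptions and additional notation}

\begin{enumerate}
\item[$(A_1)$] $T_n=O(e^{-\gamma_0n})$ for some $\gamma_0>0$.
\item[$(B_1)$] If $R=\infty$, then $u^n_{d+1}\geq 1/(bn)$ for all $n\geq1$.
\item[$(C_1)$] For each $n$ there is an even probability density $h_n$ on $\mathbb{R}$, non-increasing on $(0,\infty)$, such that for all $x\in\setX$ the first marginal of $K_n(x,\dd y)$ has a density proportional to $h_n(y_1-x_1)$ on $[0,1]$.
\item[$(D_1)$] There are $x^*\in(0,1)^d$, $\alpha\geq1$ and $A_0\geq 1$ such that $\varphi$ is concave near $x^*$ and
$$
A_0^{-1}\|x-x^*\|^\alpha\leq\varphi^*-\varphi(x)\leq A_0\|x-x^*\|^\alpha,\qquad\forall x\in\setX.
$$
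\item[$(D_2)$] $(D_1)$ holds with $\alpha=2$, and $\varphi$ is twice continuously differentiable near $x^*$.
\end{enumerate}

The \emph{uniform random walk} with scales $(\sigma_n)_{n\geq1}$ takes for $K_n(x,\cdot)$ the uniform distribution on $B_{\sigma_n}(x)$. For $\beta\in\{1,2\}$ we set
$$
\Psi_\beta(\Gamma)=\frac{(\log\log\Gamma)^\beta}{\log\Gamma},\qquad\kappa_1=\log2,\qquad\kappa_2=\frac12.
$$

\subsection{Discussion of the assumptions}

The speed limits for $\beta\leq 2$ use only $(C_1)$. It concerns a single coordinate and allows the shape of the kernel to change freely with $n$. It holds for the uniform random walk and for all the examples in \citet{GB18}.

The other assumptions serve to show that these limits are attained. Condition $(A_1)$ is geometric cooling. Condition $(B_1)$ holds when $(u^n_{d+1})_{n\geq 0}$ is a $(0,1)$-sequence starting at zero, as \citet{GB18} assume. Condition $(D_2)$ says that $\varphi$ is bounded and has a unique, well separated, interior maximizer, near which it is $C^2$ with a negative definite Hessian. Condition $(D_1)$ also allows non-differentiable maxima, such as polyhedral ones. In both cases $\varphi$ may be multimodal and discontinuous away from $x^*$.

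\subsection{Monte Carlo and weakly derandomized SA\label{sub:slow}}

The first result limits the speed at which SA can approach any given interior point.

\begin{thm}\label{thm:limit}
Let $\beta\in\{1,2\}$, $\kappa>\kappa_\beta$, $x^*\in(0,1)^d$ and $x^0_1\neq x^*_1$. There is a $\Gamma_0$, depending only on $(\beta,\kappa,x^0_1,x^*_1)$, such that for every $\varphi$, every $(T_n)_{n\geq1}$ and every $(K_n)_{n\geq1}$ satisfying $(C_1)$,
\begin{equation}\label{eq:limit}
\P\big(\bar L_n\geq\kappa\, n\Psi_\beta(\Gamma)\big)\leq e^{-n/\Gamma},\qquad\forall n\geq\Gamma\geq\Gamma_0.
\end{equation}
In particular,
$$
\limsup_{n\to\infty}\frac{\bar L_n}{n\Psi_\beta(n)}\leq\kappa_\beta,\qquad\P\text{-a.s.}
$$
\end{thm}

\begin{rem}\label{rem:rule}
The proof uses only the conditional law of $Y^n_1$ and the fact that $X^n\in\{X^{n-1},Y^n\}$ is $\F_n$-measurable. The other coordinates of the candidate and the acceptance rule may depend on the past, and even on $x^*$.
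\end{rem}

Because \eqref{eq:limit} is an exponential bound, it extends to adaptive kernels.

\begin{corollary}\label{cor:feedback}
In the setting of Theorem \ref{thm:limit}, let $K_n$ and $T_n$ be chosen as functions of the past, in such a way that $(C_1)$ holds and $(h_1,\dots,h_n)$ takes at most $2^{m_n}$ values. If $m_n=o(n)$, then $\bar L_n=o(n)$, $\P$-a.s.
\end{corollary}

For comparison, the success-based step-size rules that make evolution strategies converge geometrically have $m_n\leq n$. The next result shows that the rates in Theorem \ref{thm:limit} are attained.

\begin{thm}\label{thm:attain}
Let $\beta\in\{1,2\}$, $c_1=\log2$ and $c_2=2^{-t-d}/80$. There are scales $(\sigma_n)_{n\geq1}$, depending only on $(\beta,t,d)$, such that under $(A_1)$ and $(D_2)$ the uniform random walk satisfies, for all $x^0\in\setX$,
$$
\liminf_{n\to\infty}\frac{L_n}{n\Psi_\beta(n)}\geq\frac{c_\beta}{2},\qquad
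\limsup_{n\to\infty}\frac{L_n}{n\Psi_\beta(n)}\geq c_\beta,\qquad\P\text{-a.s.}
$$
\end{thm}

\subsection{Geometric convergence of derandomized SA\label{sub:fast}}

When $\beta=2$, the deterministic digit fixes the sign of a step but lets it be arbitrarily short. When $\beta\geq3$, the extreme digits also bound its length from below. To exploit this, we define scales $(\sigma^*_n)_{n\geq1}$ that depend on no parameter.

Let $\sigma_1^*=1$. For $k\geq0$, \emph{epoch} $k$ consists of the iterations $(2^k+1):2^{k+1}$. Divide it into consecutive \emph{runs} $l=0,\dots,k-1$, of lengths $2^{k-1-l}$, followed by one last iteration. In run $0$ and at the last iteration, $\sigma^*_n=1$. In run $l\geq1$, the scale starts at $1/2$ and is halved every $2^l$ iterations.

\begin{thm}\label{thm:geom}
Assume $(A_1)$ and $(B_1)$, and consider the uniform random walk with scales $(\sigma^*_n)_{n\geq1}$. Suppose that $\beta\geq3$ and $(D_2)$ holds, or that $R=\infty$ and $(D_1)$ holds. Then there is a $c>0$, depending only on $(\varphi,d,t,b,\gamma_0)$, such that for all $x^0\in\setX$, $\P$-a.s.,
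$$
\|X^n-x^*\|\leq e^{-cn}\qquad\text{for all $n$ large enough.}
$$
\end{thm}

\begin{rem}
For $R=\infty$ this is a deterministic statement, valid in every dimension and for every $(t,d+1)$-sequence satisfying $(B_1)$. We have not optimized $c$ or $c_2$, and the values given by the proofs are exponentially small in $d$.
\end{rem}

Finally, the geometric order cannot be improved, and it requires a time-varying kernel. The first claim below is the counting bound of \citet{TG}, included for completeness. The second is related to the lazy convergence of Monte Carlo search studied by \citet{Tarlowski}.

\begin{thm}\label{thm:count}
Fix $x^0$, $(K_n)_{n\geq1}$ and a $(t,d+1)_R$-sequence, with $R\leq\infty$. For Lebesgue almost every $x^*\in\setX$, and for every $\varphi$ and $(T_n)_{n\geq1}$, the following hold $\P$-a.s.
\begin{enumerate}
\item[(i)] $\limsup_{n\to\infty}\bar L_n/n\leq(\log2)/d$.
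\item[(ii)] If $K_n$ does not depend on $n$ and satisfies $(C_1)$, then $\bar L_n=o(n)$ on the event $\{X^n\to x^*\}$.
\end{enumerate}
\end{thm}

\section{Examples\label{sec:examples}}

We now consider the two families of kernels studied in \citet[Section 4]{GB18}.

\subsection{Student's t random walks}

Let the coordinates of $K_n(x,\dd y)$ be independent, with $y_i$ following the Student's t distribution with location $x_i$, scale $\sigma_n$ and $\nu\in\{1,2,\dots,\infty\}$ degrees of freedom, truncated to $[0,1]$. This includes the Cauchy and Gaussian random walks.

\begin{corollary}\label{cor:student}
Assume $(A_1)$, $(B_1)$, $(D_2)$ and $R\geq t+4d$. Take $\sigma_n=\sigma^*_n$ if $\sigma^*_n<1$, and $\sigma_n=n$ otherwise. Then the conclusion of Theorem \ref{thm:geom} holds for the Student's t random walk, with $c$ depending also on $\nu$.
\end{corollary}

The non-increasing scales allowed by \citet[Corollary 1]{GB18} give much slower convergence. They satisfy $\sigma_n^{-1}=O(n^{1/d})$, so that $\P(|Y^n_1-x^*_1|\leq n^{-3})=O(n^{-2})$ when $R<\infty$. By the Borel--Cantelli lemma, $\bar L_n=O(\log n)$ almost surely if $x^0_1\neq x^*_1$.

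\subsection{Adaptive Simulated Annealing (ASA)}

The kernel of \citet{Ingber} has independent coordinates, with densities proportional to $(|y_i-x_i|+\sigma_{n,i})^{-1}$ on $[0,1]$. It remains consistent when the scales decrease very quickly. However, it spreads each step over so many orders of magnitude that it falls far short of all three rates in \eqref{eq:main}.

\begin{thm}\label{thm:ASA}
Let $R<\infty$ and $x^0_1\neq x^*_1$. For the ASA kernel with any positive scales, even chosen as functions of the past, and for every $\varphi$ and $(T_n)_{n\geq1}$,
$$
\E[\bar L_n^2]\leq\max\big(1,\log^2|x^0_1-x^*_1|\big)+12\beta n,\qquad\forall n\geq 1.
$$
\end{thm}

\section{Proofs and auxiliary results\label{sec:proofs}}

\subsection{Preliminaries}

Under $(D_1)$, let $f=\varphi^*-\varphi$, $g=f^{1/\alpha}$ and $e(x)=(x^*-x)/\|x^*-x\|$.

\begin{lemma}\label{lem:geom}
Assume $(D_1)$. There are $A\geq1$ and $\delta_0>0$ such that $A^{-1}\|x-x^*\|\leq g(x)\leq A\|x-x^*\|$ on $\setX$, and such that the following hold whenever $0<g(x)\leq\delta_0$ and $0<a\leq g(x)/A$. First, $x\in[\delta_0,1-\delta_0]^d$ and
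\begin{equation}\label{eq:cone}
g(x+a\xi)\leq g(x)-a/A+Aa\|\xi-e(x)\|,\qquad\|\xi\|\leq1.
\end{equation}
Second, under $(D_2)$, $\|\nabla g(x)\|\geq1/A$ and
\begin{equation}\label{eq:taylor}
g(y')-g(x')\leq\nabla g(x)\cdot(y'-x')+Aa^2/g(x),\qquad x',y'\in B_a(x).
\end{equation}
\end{lemma}

\begin{proof}
The bounds on $g$ restate $(D_1)$. For $A$ large and $\delta_0$ small, $x$ is close to $x^*$ and $a\leq\|x-x^*\|/2$.

For small $\rho$, the function $f$ is convex, non-negative and $O(\rho^\alpha)$ on $B_{2\rho}(x^*)$, so its Lipschitz constant on $B_\rho(x^*)$ is $O(\rho^{\alpha-1})$. With the lower bound on $f$, this shows that $g$ is Lipschitz near $x^*$. Convexity also gives $f(x+ae(x))\leq(1-a/\|x-x^*\|)f(x)$, and hence
$$
g(x+ae(x))\leq g(x)-\frac{a\,g(x)}{\alpha\|x-x^*\|}.
$$
These two facts prove \eqref{eq:cone}.

Under $(D_2)$ the matrix $\nabla^2f(x^*)$ is positive definite, so $\|\nabla f\|\asymp g$ near $x^*$. Thus $\nabla g=\nabla f/(2g)$ is bounded away from zero, and $\nabla^2g=\nabla^2f/(2g)-\nabla f\nabla f^{\top}/(4g^3)=O(1/g)$. Expanding $g(x')$ and $g(y')$ around $x$ gives \eqref{eq:taylor}.
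\end{proof}

Let $\zeta_j=(-T_j\log U^j_{d+1})^{1/\alpha}$. By \eqref{eq:SA} and the subadditivity of $v\mapsto v^{1/\alpha}$,
\begin{equation}\label{eq:step}
g(X^j)\leq\min\big\{g(X^{j-1})+\zeta_j,\ g(Y^j)\big\}.
\end{equation}
Part (i) of the next lemma follows the treatment of downward moves in \citet{GB18}.

\begin{lemma}\label{lem:input}
Assume $(A_1)$, $(B_1)$ and $(D_1)$, and let $\gamma=\gamma_0/(2\alpha)$.
\begin{enumerate}
\item[(i)] $\P$-a.s., $\sum_{j>n}\zeta_j\leq e^{-\gamma n}$ for all $n$ large enough.
\item[(ii)] Let $\epsilon\in(0,1)$ and fix $m$ consecutive indices. If $R<\infty$, the probability that none of them satisfies $\|U^j_{1:d}-x^*\|\leq\epsilon$ is at most $\exp\{-\epsilon^d(mb^{-t-dR}-2)\}$. If $R=\infty$, one of them does as soon as $m\geq2b^t(b/\epsilon)^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $U^j_{d+1}\geq j^{-2}$ for all large $j$, by $(B_1)$ if $R=\infty$, and by $(P_1)$ and the Borel--Cantelli lemma otherwise. This gives (i).

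If $R<\infty$, the $m$ indices contain at least $mb^{-t-dR}-2$ blocks of length $b^{t+dR}$. By $(P_2)$, each block has an index at which $U^j_{1:d}$ is uniform on the $b$-ary cube of side $b^{-R}$ containing $x^*$. These points are independent, and each is within $\epsilon$ of $x^*$ with probability at least $\epsilon^d$. If $R=\infty$, apply $(P_2)$ with the least $r$ such that $b^{-r}\leq\epsilon$.
\end{proof}

\subsection{Auxiliary results}

\subsubsection{Crossing levels}

Here we work in the setting of Theorem \ref{thm:limit} and follow only the first coordinate. To approach $x_1^*$, the chain must cross every intermediate distance. We show that one iteration can help only with a short range of distances, and that well separated distances are crossed almost independently. Let
$$
\Delta_j=|X^j_1-x^*_1|,\qquad\Delta'_j=|Y^j_1-x^*_1|,\qquad\ell_j=|Y^j_1-X^{j-1}_1|,
$$
and let $\delta=\min(x^*_1,1-x^*_1,\Delta_0)/3$. By $(P_1)$ and $(C_1)$, the density of $Y^j_1$ given $\F_{j-1}$ is at most
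\begin{equation}\label{eq:dens}
\frac{\beta\,h_j(y-X^{j-1}_1)}{\int_0^1h_j(v-X^{j-1}_1)\,\dd v},\qquad y\in[0,1].
\end{equation}
In particular, $\Delta_j>0$ for all $j$, $\P$-a.s. Fix $M\geq2$. A \emph{level} is a number $\rho\in(0,\delta/16]$, and the contribution of iteration $j$ to crossing it is
$$
\theta_j(\rho)=\ind\{\Delta'_j<\min(\Delta_{j-1},\rho)\}\,\min(1,M\ell_j/\rho).
$$

\begin{lemma}\label{lem:one}
\begin{enumerate}
\item[(i)] If $\min_{j\leq n}\Delta_j\leq\rho/2$, then $\prod_{j=1}^n(1-\theta_j(\rho))\leq e^{-M/2}$.
\item[(ii)] For all $\eta>0$, $\P(\Delta'_j\leq\eta\Delta_{j-1}\mid\F_{j-1})\leq8\eta$.
\item[(iii)] There are non-random measurable functions $p_j$, with values in $[0,1)$, such that $\E[\theta_j(\rho)\mid\F_{j-1}]\leq p_j(\rho)$ and
$$
\int_0^{\delta/16}-\log\big(1-p_j(\rho)\big)\frac{\dd\rho}{\rho}\leq\kappa_\beta(\log8M)^\beta+3.
$$
\end{enumerate}
\end{lemma}

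\begin{proof}
(i) The sequence $\min(\Delta_j,\rho)$ starts at $\rho$ and reaches $\rho/2$ or less. It can decrease at iteration $j$ only if the indicator in $\theta_j(\rho)$ equals one, and then by at most $\ell_j$. Hence either some $\theta_j(\rho)$ equals one, or $\sum_{j\leq n}\theta_j(\rho)\geq M/2$.

(ii) We may assume that $\eta\leq1/2$. Since $h_j$ is even and non-increasing on $(0,\infty)$, \eqref{eq:dens} is at most $\beta/|y-X_1^{j-1}|$. This is at most $4/\Delta_{j-1}$ on the interval $|y-x^*_1|\leq\eta\Delta_{j-1}$, whose length is $2\eta\Delta_{j-1}$.

(iii) If $\Delta_{j-1}>\delta$, then (ii) gives $\E[\theta_j(\rho)\mid\F_{j-1}]\leq8\rho/\delta\leq1/2$.

Suppose now that $\Delta_{j-1}\leq\delta$. Then $X_1^{j-1}\in[2\delta,1-2\delta]$, so the denominator in \eqref{eq:dens} is at least $2\int_0^{2\delta}h_j$. Moreover, $\theta_j(\rho)=0$ unless the step points towards $x^*_1$, $\ell_j<2\delta$ and $|\ell_j-\Delta_{j-1}|<\rho$. For such steps, \eqref{eq:dens} is at most $(\beta/2)\tilde h_j(\ell_j)$, where $\tilde h_j$ is the probability density on $(0,2\delta)$ proportional to $h_j$.

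Every non-increasing density on $(0,\infty)$ is a mixture of uniform densities on intervals $(0,z)$ (Khintchine's representation). So $\tilde h_j$ is the density of $Z_jV$, where $Z_j>0$ and $V$ is uniform on $(0,1)$ and independent of $Z_j$. Define
$$
q(a)=\begin{cases}
Ma/2&\text{if } 0<a\leq1/M,\\
1-1/(2Ma)&\text{if } 1/M<a\leq4,\\
2/a&\text{if } a>4.
\end{cases}
$$
The first two lines equal $\E[\min(1,MaV)]$, and the third bounds the probability that $aV$ lies in a given interval of length $2$. Hence $\E[\theta_j(\rho)\mid\F_{j-1}]\leq(\beta/2)\E[q(Z_j/\rho)]$, and we may take
$$
p_j(\rho)=\max\big\{8\rho/\delta,\ (\beta/2)\E[q(Z_j/\rho)]\big\}<1.
$$

Since $-\log(1-v)\leq2v$ for $0\leq v\leq1/2$, the first term contributes at most $1$ to the integral. By Jensen's inequality, Fubini's theorem and the substitution $a=Z_j/\rho$, the second contributes at most
$$
\int_0^\infty-\log\Big(1-\frac\beta2q(a)\Big)\frac{\dd a}{a}.
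$$
The ranges $a\leq1/M$ and $a>4$ each give at most $1$. The middle range gives at most $\log2\cdot\log4M$ if $\beta=1$, and $\int_{1/M}^4a^{-1}\log(2Ma)\,\dd a\leq\frac12(\log8M)^2$ if $\beta=2$.
\end{proof}

\begin{lemma}\label{lem:many}
Let $\rho_1,\dots,\rho_N$ be levels such that $\rho_{k+1}\leq e^{-M}\rho_k$ for $k<N$, and $\prod_{j=1}^n(1-p_j(\rho_k))\geq e^{-\Lambda}$ for all $k$. Then
$$
\P\Big(\min_{j\leq n}\Delta_j\leq\rho_N/2\Big)\leq\exp\Big\{-\tfrac12Ne^{-\Lambda}+(N+130Mn)e^{-M/2}\Big\}.
$$
\end{lemma}

\begin{proof}
For $j\in0:n$, let
$$
Q_j=\prod_{k=1}^N\Big\{1-\frac12\prod_{i=1}^j\big(1-\theta_i(\rho_k)\big)\prod_{i=j+1}^n\big(1-p_i(\rho_k)\big)\Big\}.
$$
Then $Q_0\leq\exp(-Ne^{-\Lambda}/2)$. On the event in the statement, Lemma \ref{lem:one}(i) gives $Q_n\geq\exp(-Ne^{-M/2})$. By Markov's inequality, it is enough to prove that
\begin{equation}\label{eq:super}
\E[Q_j\mid\F_{j-1}]\leq\exp(130Me^{-M/2})\,Q_{j-1},\qquad j\in1:n.
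\end{equation}

Fix $j$, and write $\vartheta_k=\theta_j(\rho_k)$ and $\pi_k=p_j(\rho_k)$. Let
$$
v_k=\prod_{i<j}\big(1-\theta_i(\rho_k)\big)\prod_{j<i\leq n}\big(1-p_i(\rho_k)\big),\qquad a_k=\frac{v_k}{2-v_k}\in[0,1].
$$
These variables are $\F_{j-1}$-measurable. The identity $1-v_k(1-z)/2=(1-v_k/2)(1+a_kz)$ yields
$$
\frac{Q_j}{Q_{j-1}}=\frac{\prod_k(1+a_k\vartheta_k)}{\prod_k(1+a_k\pi_k)}.
$$

If $\vartheta_k\neq0$, then $\rho_k>\Delta'_j$ and $\ell_j<2\Delta_{j-1}$. Put $\bar\rho=2M\Delta_{j-1}e^{M/2}$. Summing a geometric series, we see that the levels $\rho_k\geq\bar\rho$ contribute at most $2e^{-M/2}$ to $\sum_k\vartheta_k$. If $m$ is the number of levels $\rho_k$ with $\Delta'_j<\rho_k<\bar\rho$, it follows that
$$
\prod_k(1+a_k\vartheta_k)\leq\exp(2e^{-M/2})\Big(1+\sum_ka_k\vartheta_k+2^m\ind\{m\geq2\}\Big).
$$
If $m\geq i+1$, then $\Delta'_j<\bar\rho e^{-iM}$. By Lemma \ref{lem:one}(ii),
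$$
\E\big[2^m\ind\{m\geq2\}\mid\F_{j-1}\big]\leq\sum_{i\geq1}2^{i+1}\cdot16Me^{M/2-iM}\leq128Me^{-M/2}.
$$
Since $\E[\vartheta_k\mid\F_{j-1}]\leq\pi_k$ and $1\leq 1+\sum_ka_k\pi_k\leq\prod_k(1+a_k\pi_k)$, we obtain \eqref{eq:super}.
\end{proof}

\subsubsection{Stages}

We now consider the uniform random walk under $(D_1)$. Note that $Y^j=U^j_{1:d}$ when $\sigma_j=1$.

A \emph{stage} is a set of iterations $(n+1):(n+w)$ with a common scale $\sigma$. Given thresholds $2\leq\lo<\hi$ with $(\hi+1)\sigma\leq\delta_0$, we say that the stage \emph{fails} if
$$
\sum_{j=n+1}^{n+w}\zeta_j\leq\sigma,\qquad g(X^n)\leq\hi\sigma\qquad\text{and}\qquad g(X^{n+w})>\lo\sigma.
$$
By \eqref{eq:step}, in a failed stage all the states $X^n,\dots,X^{n+w}$ lie in
$$
\mathcal{G}=\{x\in\setX:(\lo-1)\sigma\leq g(x)\leq(\hi+1)\sigma\},
$$
and the decreases of $g(X^j)$ add up to at most $(\hi+1)\sigma$. Moreover, when $X^{j-1}\in\mathcal{G}$, we have $Y^j=X^{j-1}+\sigma\xi^j$ with $\xi^j_i=2U^j_i-1$.

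\begin{lemma}\label{lem:stage}
The following hold for $w$ large enough, depending only on $(\varphi,d,t,b)$.
\begin{enumerate}
\item[(i)] Assume $\beta=1$ and $(D_2)$, and let $\lo=\log w$ and $\hi=w/\log w$. A stage fails with probability at most $2^{-w(1-(\log w)^{-1/3})}$.
\item[(ii)] Assume $\beta=2$ and $(D_2)$, and let $\lo=w^{1/4}$, $\hi=w^{1/2}$ and $W=2^{t+d}$. A stage fails with probability at most $w^{-w/(10W)}$.
\item[(iii)] Assume either $\beta\geq3$ and $(D_2)$, or $R=\infty$ and $(D_1)$. There is an $\lo$, depending only on $(\varphi,d,t,b)$, such that no stage fails when $\hi=2\lo$.
\end{enumerate}
\end{lemma}

\begin{proof}
Below, $C$ denotes constants that depend only on $(\varphi,d,t,b)$.

(i) If $x=X^{j-1}\in\mathcal{G}$, then \eqref{eq:taylor} with $a=\sigma$ gives
$$
g(Y^j)-g(x)\leq\sigma\nabla g(x)\cdot\xi^j+C\sigma/\log w.
$$
Given $\F_{j-1}$, the variable $\nabla g(x)\cdot\xi^j$ is symmetric, with density at most $A/2$. Call $j$ a miss if $X^{j-1}\in\mathcal{G}$ and $g(Y^j)>g(X^{j-1})-\sigma/\sqrt{\log w}$. A miss has conditional probability at most $1/2+C/\sqrt{\log w}$.

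By \eqref{eq:step}, all but at most $m=\lfloor2w/\sqrt{\log w}\rfloor$ iterations of a failed stage are misses. The probability of failure is therefore at most
$$
\binom{w}{m}\Big(\frac12+\frac{C}{\sqrt{\log w}}\Big)^{w-m}\leq2^{-w}\exp\Big\{\frac{Cw\log\log w}{\sqrt{\log w}}\Big\},
$$
which proves (i).

(ii) The stage contains $k=\lceil w/(2W)\rceil$ disjoint blocks of length $W$. Consider one of them, and suppose that the state $x$ just before it lies in $\mathcal{G}$. By $(P_2)$ with $r=1$, the block contains an index $j$, determined by $x$, such that $\xi^j_i\,\partial_ig(x)\leq0$ for all $i$. Given the past before the block, the $|\xi^j_i|$ are uniform on $(0,1)$. In a failed stage, \eqref{eq:taylor} with $a=W\sigma$ gives
\begin{equation}\label{eq:block}
g(Y^j)-g(X^{j-1})\leq-\sigma\sum_{i=1}^d|\partial_ig(x)|\,|\xi^j_i|+\frac{AW^2\sigma}{\lo-1}.
\end{equation}
Call the block a miss if $x\in\mathcal{G}$ and the right-hand side of \eqref{eq:block} exceeds $-\sigma w^{-1/4}$. Since $\|\nabla g(x)\|\geq1/A$, a miss has conditional probability at most $Cw^{-1/4}$.

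In a failed stage, all but at most $2w^{3/4}$ of the $k$ blocks are misses. The probability of failure is thus at most $2^k(Cw^{-1/4})^{k-2w^{3/4}}$, which is at most $w^{-k/5}$ for large $w$.

(iii) It is enough to find $W$, $\lo$ and $c_0>0$ such that, in a failed stage, every block of length $W$ contains an iteration that decreases $g$ by at least $c_0\sigma$. Failure is then impossible once $c_0(w/W-2)>2\lo+1$. Let $x$ be the state just before such a block.

Assume first $\beta\geq3$ and $(D_2)$. Let $r\leq R$ be the least integer with $b^r\geq3$, and let $W=b^{t+dr}$. Applying $(P_2)$ to a corner cube, we find an index $j$ in the block with $\xi^j_i\,\partial_ig(x)\leq0$ and $|\xi^j_i|\geq1/3$ for all $i$. For $\lo$ large enough, \eqref{eq:block} holds and its right-hand side is at most $-\sigma/(4A)$.

Assume next $R=\infty$ and $(D_1)$. Choose $r$ with $2b^{-r}\leq1/(4A^2)$, and let $W=b^{t+dr}$. By $(P_2)$, the block contains an index $j$ with $\|\xi^j-e(x)\|\leq1/(4A^2)$. For $\lo$ large enough we also have $\sigma\leq g(X^{j-1})/A$ and
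$$
\|e(X^{j-1})-e(x)\|\leq\frac{2W\sigma}{\|x-x^*\|}\leq\frac{2AW}{\lo-1}\leq\frac{1}{4A^2}.
$$
Then \eqref{eq:cone}, applied at $X^{j-1}$ with $a=\sigma$, gives $g(Y^j)\leq g(X^{j-1})-\sigma/(2A)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:limit} and of Corollary \ref{cor:feedback}}

Choose $\epsilon\in(0,1)$ such that $\kappa(1-\epsilon)>\kappa_\beta$, and set
$$
M=4\log\Gamma,\qquad\Lambda=(1-\epsilon)\log\Gamma,\qquad S=\kappa\,n\Psi_\beta(\Gamma).
$$
All asymptotics are for $\Gamma\to\infty$, uniformly in $n\geq\Gamma$. Call a level $\rho$ weak if $\prod_{j=1}^n(1-p_j(\rho))\geq e^{-\Lambda}$. By Lemma \ref{lem:one}(iii), the levels that are not weak have $\dd\rho/\rho$-measure at most
$$
\frac{n\big(\kappa_\beta(\log8M)^\beta+3\big)}{\Lambda}=\Big(\frac{\kappa_\beta}{1-\epsilon}+o(1)\Big)n\Psi_\beta(\Gamma).
$$
The interval $[2e^{-S},\delta/16]$ has measure $S-\log(32/\delta)$. For large $\Gamma$, the weak levels in it therefore have measure at least $n/\log\Gamma$. A maximal subset of them whose logarithms are at least $M$ apart has $N\geq n/(2M\log\Gamma)$ elements.

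If $\bar L_n\geq S$, then $\min_{j\leq n}\Delta_j\leq e^{-S}\leq\rho_N/2$. For large $\Gamma$, Lemma \ref{lem:many} now gives
$$
\log\P(\bar L_n\geq S)\leq-\frac{n}{8\log^2\Gamma}\Big(\frac{\Gamma^{\epsilon-1}}{2}-\Gamma^{-2}\Big)+\frac{520\,n\log\Gamma}{\Gamma^2}\leq-\frac n\Gamma.
$$
This is \eqref{eq:limit}. The almost sure bound follows from the Borel--Cantelli lemma with $\Gamma=n/\log^2n$, for which $\Psi_\beta(\Gamma)\sim\Psi_\beta(n)$.

For Corollary \ref{cor:feedback}, fix one possible value of $(h_1,\dots,h_n)$. Consider the algorithm that follows the adaptive one as long as the latter selects these densities, and afterwards continues with any kernels built on them as in $(C_1)$. By Remark \ref{rem:rule}, it satisfies \eqref{eq:limit}. A union bound shows that the adaptive algorithm satisfies
$$
\P\big(\bar L_n\geq\kappa\,n\Psi_\beta(\Gamma)\big)\leq2^{m_n}e^{-n/\Gamma},\qquad n\geq\Gamma\geq\Gamma_0.
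$$
For fixed $\Gamma$ this is summable in $n$, so $\limsup_n\bar L_n/n\leq\kappa\Psi_\beta(\Gamma)$ almost surely. Letting $\Gamma\to\infty$ concludes the proof.\qed

\subsection{Proof of Theorem \ref{thm:attain}}

For $k\geq3$, let $S_k=k!$ and, with $W=2^{t+d}$,
$$
w_k=\begin{cases}
\big\lceil(1+(\log k)^{-1/4})\log_2S_k\big\rceil&\text{if }\beta=1,\\
\big\lceil20W\log S_k/\log\log S_k\big\rceil&\text{if }\beta=2.
\end{cases}
$$
Let $\lo_k$ and $\hi_k$ be the thresholds of Lemma \ref{lem:stage} for $w=w_k$, and let $\mu_k=\hi_k/\lo_k>1$. The schedule consists of consecutive \emph{sweeps} $k=3,4,\dots$. Sweep $k$ starts with $\lceil\sqrt{S_k}\rceil$ iterations of scale $1$. It continues with $I_k=\lceil S_k/\log\mu_k\rceil$ stages of length $w_k$, the $i$-th of which has scale
$$
\sigma_{k,i}=\frac{\mu_k^{-(i-1)}}{k\,\hi_k}=\frac{\mu_k^{-i}}{k\,\lo_k}.
$$

Almost surely, the following three statements hold for all large $k$.
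\begin{enumerate}
\item No stage of sweep $k$ fails. Indeed, by Lemma \ref{lem:stage} and the choice of $w_k$, each of the $I_k\leq S_k$ stages fails with probability at most $2^{-k}/S_k$, and the Borel--Cantelli lemma applies.
\item If stage $i$ starts after iteration $n$, then $\sum_{j>n}\zeta_j\leq\sigma_{k,i}$. This follows from Lemma \ref{lem:input}(i), because $n\geq\sqrt{S_k}+(i-1)w_k$ and $-\log\sigma_{k,i}\leq\log k+i\log w_k$.
\item We have $g\leq1/k$ at the start of the first stage. This follows from \eqref{eq:step}, Lemma \ref{lem:input} with $\epsilon=1/(2Ak)$ and the Borel--Cantelli lemma.
\end{enumerate}
By induction on $i$, we obtain $g\leq\mu_k^{-i}/k$ at the end of stage $i$, and $g\leq2\mu_k^{-i}/k$ at all later times. For $k\geq 2A$, it follows that $L_n\geq i\log\mu_k$ from the end of stage $i$ onwards.

Let $n_k$ be the last iteration of sweep $k$, and let $v_k=(\log\mu_k)/w_k$. Then
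$$
v_k\sim c_\beta\Psi_\beta(S_k),\qquad n_k\sim S_k/v_k,\qquad\log n_{k-1}\sim\log n_k\sim\log S_k.
$$
Hence $v_{k-1}\sim v_k\sim c_\beta\Psi_\beta(n)$, uniformly over $n\in n_{k-1}:n_k$. Since $\sqrt{S_k}+w_k=o(n_{k-1})$, we have for such $n$
\begin{align*}
L_n&\geq\max\big\{S_{k-1},\ v_k\big(n-n_{k-1}-\lceil\sqrt{S_k}\rceil-w_k\big)\big\}\\
&\geq(1-o(1))\,v_k\max(n_{k-1},n-n_{k-1})\geq(1-o(1))\,v_kn/2.
\end{align*}
This proves the first bound. The second follows from $L_{n_k}\geq S_k\sim v_kn_k$.\qed

\subsection{Proof of Theorem \ref{thm:geom}}

Let $\lo$ and $\hi=2\lo$ be as in Lemma \ref{lem:stage}(iii). Fix $l\geq1$ such that this lemma applies with $w=2^l$ and such that $4^{-l}\leq\gamma$. Fix also $i_0\geq1$ such that $(\hi+1)2^{-i_0}\leq\delta_0$.

For large $k$, run $l$ of epoch $k$ consists of $I_k=2^{k-1-2l}\geq i_0$ stages of length $w$, the $i$-th of which has scale $2^{-i}$. By Lemma \ref{lem:input} and the Borel--Cantelli lemma, almost surely, for all large $k$, run $0$ of epoch $k$ contains a candidate with $g(Y^j)\leq2^{-i_0}$, and
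$$
\sum_{j>2^k}\zeta_j\leq e^{-\gamma2^k}\leq2^{-I_k}.
$$
By \eqref{eq:step}, we then have $g\leq\hi2^{-i_0}$ at the start of stage $i_0$ of run $l$. No stage $i\geq i_0$ fails, so by induction $g\leq\lo2^{-i}=\hi2^{-i-1}$ at the end of stage $i$, for every $i\in i_0:I_k$. Consequently,
$$
\|X^n-x^*\|\leq A(\lo+1)2^{-I_k},\qquad\forall n\geq2^{k+1}.
$$
For $n\leq2^{k+2}$ we have $I_k\geq2^{-3-2l}n$, and the result follows with $c=2^{-4-2l}$.\qed

\subsection{Proof of Theorem \ref{thm:count}}

Given the input, $X^n$ is determined by the set of accepted iterations, whatever $\varphi$ and $(T_n)_{n\geq1}$. For $\eta\in(0,1]$, let $\mathcal{A}_n(\eta)$ be the set of points obtained from subsets of $1:n$ of size at most $\eta n$. It has at most $e^{nH(\eta)}$ elements, where $H(\eta)$ is the entropy of the Bernoulli distribution with parameter $\min(\eta,1/2)$. It contains $X^0,\dots,X^n$ if at most $\eta n$ of the first $n$ candidates are accepted.

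The points within distance $(n^2e^{nH(\eta)})^{-1/d}$ of $\mathcal{A}_n(\eta)$ form a set of volume at most $2^dn^{-2}$. By the Borel--Cantelli lemma and Fubini's theorem, the following holds for almost every $x^*$, almost surely. For every rational $\eta$ and all large $n$, if at most $\eta n$ of the first $n$ candidates are accepted, then
$$
\bar L_n\leq\big(nH(\eta)+2\log n\big)/d.
$$
Taking $\eta=1$ proves (i).

For (ii), let $F(x_1,\cdot)$ be the distribution function of the first marginal of the kernel. Under $(C_1)$, $F$ is continuous on $[0,1]^2$, and $U^n_1=F(X^{n-1}_1,X^n_1)$ whenever the $n$-th candidate is accepted. On $\{X^n\to x^*\}$, therefore, for every $\epsilon>0$, all but finitely many accepted iterations satisfy $|U^n_1-F(x^*_1,x^*_1)|\leq\epsilon$. The indices with this property almost surely have upper density $O(\epsilon)$. This follows from $(P_1)$ and the strong law of large numbers if $R<\infty$, and from $(P_2)$ if $R=\infty$. Hence the accepted iterations have density zero, and we may let $\eta\to0$.\qed

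\subsection{Proof of Corollary \ref{cor:student} and of Theorem \ref{thm:ASA}}

\subsubsection{Proof of Corollary \ref{cor:student}}

The proof of Theorem \ref{thm:geom} uses the kernel in two places. The first is run $0$. There $\sigma_n=n$, so the density of $K_n$ tends to $1$ uniformly and $\|Y^n-U^n_{1:d}\|\to0$. Lemma \ref{lem:input}(ii) thus still provides the required candidate. The second is Lemma \ref{lem:stage}(iii). Since $i_0$ may be increased, we only need it for small $\sigma$.

Let $r=t+4d\leq R$ and $W_0=b^{t+2d}$. Call an index $j$ extreme if $U^j_i\notin[b^{-r},1-b^{-r})$ for some $i\in1:d$. By $(P_2)$, a block of length $W=b^{t+r}=W_0^2$ has at most $2db^t<W_0$ extreme indices. It therefore contains a block $J$ of length $W_0$ with none.

Let $\Phi$ be the standard Student's t distribution function. In a failed stage $X^{j-1}\in[\delta_0,1-\delta_0]^d$, so
$$
Y^j_i=X^{j-1}_i+\sigma\Phi^{-1}(\tilde U^j_i),\qquad\text{where }|\tilde U^j_i-U^j_i|\leq\Phi(-\delta_0/\sigma).
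$$
For small $\sigma$, this error is at most $b^{-r}/2\leq1/8$. All the steps in $J$ then have norm at most $C'\sigma$, with $C'=\Phi^{-1}(1-b^{-r}/2)$.

Let $x$ be the state just before $J$. By $(P_2)$, applied to a corner cube of side $b^{-2}\leq1/4$, there is a $j\in J$ such that, for all $i$,
$$
(Y^j_i-X^{j-1}_i)\,\partial_ig(x)\leq0,\qquad|Y^j_i-X^{j-1}_i|\geq\sigma\Phi^{-1}(5/8).
$$
For $\lo$ large enough, \eqref{eq:taylor} with $a=C'W_0\sigma$ shows that iteration $j$ decreases $g$ by at least $\sigma\Phi^{-1}(5/8)/(2A)$. This is what the proof of Lemma \ref{lem:stage}(iii) requires.\qed

\subsubsection{Proof of Theorem \ref{thm:ASA}}

The function $\chi(v)=v\log(1+1/v)$ is increasing. For all $\sigma>0$ and $x\in[0,1]$, we have $\int_0^1(|y-x|+\sigma)^{-1}\dd y\geq\log(1+1/\sigma)$. Treating the cases $\sigma\leq v$ and $\sigma>v$ separately, we also find that $(v+\sigma)\log(1+1/\sigma)\geq\chi(v)$. Whatever the scale, the density of $Y^j_1$ given $\F_{j-1}$ is therefore at most $\beta/\chi(|y-X^{j-1}_1|)$.

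Let $G_j=\max\big(1,\max_{i\leq j}-\log|X^i_1-x^*_1|\big)$, so that $0\leq\bar L_j\leq G_j$, and put $\rho=e^{-G_{j-1}}$. A point at distance $a\rho$ from $x^*_1$, with $a<1$, is at distance at least $(1-a)\rho$ from $X^{j-1}_1$. Moreover, $\chi((1-a)\rho)\geq(1-a)\rho\,G_{j-1}$. Hence
$$
\E\big[(G_j-G_{j-1})^m\mid\F_{j-1}\big]\leq\frac{2\beta}{G_{j-1}}\int_0^1\frac{(-\log a)^m}{1-a}\,\dd a,\qquad m\in\{1,2\}.
$$
The integral equals $m!\sum_{k\geq1}k^{-m-1}$, which is less than $1.7$ for $m=1$ and less than $2.5$ for $m=2$. Since $G_{j-1}\geq1$, we obtain $\E[G_j^2-G_{j-1}^2\mid\F_{j-1}]\leq12\beta$. Summing over $j\in 1:n$ gives the result.\qed

\end{document}
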